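# A Square-Root Limit for Reward-Driven Counterfactual Trajectory Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards derived from linear temporal logic (LTL) are sparse. LTL-guided counterfactual experience replay (LCER) counters this by rereading each episode from other states of the task automaton. We study how much this can help *reward-driven* learners, which follow a fixed default policy wherever no reward has been propagated. Suppose that policies are tabular, the state records the time, and a default episode can earn a reward with probability $p$. First, we show that on every instance, a learner that chains at most $r$ replayed segments needs $p^{-1/(r+1)}$ episodes to earn its first reward, up to a factor polynomial in $r$, the horizon and the automaton size. Monte Carlo policy gradient with LCER has $r=1$, so its speed-up is at most quadratic. Second, we attain this exponent on every finite deterministic environment whose states are well covered by the default policy, and we prove an analogue for stochastic environments. On a two-state example with a task of length $k$, REINFORCE needs at least $2^k$ episodes without replay and $2^{k/2}$, up to polynomial factors, with LCER. Polynomially many suffice if real episodes start in random automaton states.

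## 1 Introduction

An LTL task can be handed to a reinforcement learning (RL) agent by running an automaton alongside the environment and paying a reward at accepting states. Voloshin, Verma and Yue (2023) show how to discount these rewards so that the return approximates the probability of satisfying the task. The agent may, however, wait a long time for its first reward.

Their remedy is LCER. Since the automaton is known, a recorded episode can be reread from an automaton state that the agent never occupied, and the reread episode may be rewarded when the real one was not. They give one version for Q-learning, which relabels transitions, and one for policy gradient, which relabels whole trajectories. Their experiments show gains for both, which they explain by viewing the automaton as a curriculum. To our knowledge, the size of the gain for policy gradient has not been analysed.

That gain has a natural limit. Replay teaches the agent the *end* of the task, while real episodes explore its *beginning*. Behaviour changes only when the two meet, and each has to get to the meeting point by luck.

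**Our contributions.** We say that a learner has *depth* $r$ if it departs from its default policy only at states linked to a reward by at most $r$ replayed segments. In this summary, policies are tabular, the state records the time, and $p$ is the probability that a default episode can be rewarded.

1. **A lower bound on every instance (Theorem 4.2).** With horizon $T$ and $q$ automaton states, a learner of depth $r$ is rewarded within $n$ episodes with probability at most $n(rTq+1)\,p^{1/(r+1)}$. The case $r=1$ covers Monte Carlo policy gradient with LCER, for any step sizes, importance weights and clipping. For finite environments and automata without jumps, the square-root limit also holds with a bootstrapped critic, provided the critic has no off-policy correction and the actor's step size is bounded (Theorem 4.4).

2. **Matching algorithms (Theorems 5.2 and 5.3).** Assume a finite environment whose states the default policy covers. If it is deterministic, the exponent $1/(r+1)$ is attained for every automaton. If it is stochastic, $C^{1/(r+1)}$ episodes, times a polynomial, suffice to compete in $T$-step return with all policies whose likelihood ratio to the default is at most $C$. This exponent is optimal in the worst case at depth $r$. The second algorithm is efficient in samples only.

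3. **Separations (Section 6).** The published policy-gradient LCER attains the square root on one example and gains nothing on another where the square root is attainable. On the first example it is exponentially slower than the on-policy automaton restarts of Wang et al. (2020).

## 2 Preliminaries

### 2.1 Running Example

The *lock* has two environment states, $y$ and $\bar y$, and starts in $y$. Action $1$ leads to $y$ and action $0$ leads to $\bar y$. The task, read from the first step onward, is
$$\varphi_k=y\;\&\;Xy\;\&\cdots\&\;X^{k-1}y .$$
Its automaton has states $0,\dots,k$ and a sink $\bot$, and starts in $0$. A state $j<k$ moves to $j+1$ on $y$ and to $\bot$ otherwise. State $k$ is accepting and absorbing. Episodes have length $k$, and the default policy is uniform. The environment is trivial to explore, but a default episode is rewarded with probability $2^{-k}$.

### 2.2 Labelled MDPs and Automata

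The environment is a Markov decision process (MDP) with standard Borel state and action spaces $S$ and $A$, an unknown kernel $P$, an initial state $s_0$ and a measurable labelling $L$ into a finite alphabet.

The task is a limit-deterministic Büchi automaton (Sickert et al., 2016) with state set $Q$, initial state $b_0$ and accepting set $Q^*$. Let $q=|Q|$. Each automaton state offers at most $J$ *jumps*, which read no label. A jump enters a closed part of the automaton that has no jumps, so a run jumps at most once. We assume that $b_0$ and the jump targets are not accepting. This can be arranged by duplicating states, and it only removes rewards that could be collected without moving.

Let $Z=S\times Q$. In one *step* from $z=(s,b)$, the agent picks a jump index $e\in\{0,\dots,J\}$ and an action $a$. Index $0$, or an unavailable index, means no jump. The automaton makes the jump, the environment draws $s'\sim P(\cdot\mid s,a)$, and the automaton reads $L(s')$. An *episode* consists of $T$ steps from $z_0=(s_0,b_0)$.

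### 2.3 Eventual Discounting and LCER

Let $N_t$ count the accepting states among $b_1,\dots,b_t$. An episode is *rewarded* if $N_T\ge1$. Eventual discounting pays $1,\gamma,\gamma^2,\dots$ at successive accepting visits, where $0<\gamma<1$. After multiplication by $1-\gamma$, the return of an episode is $1-\gamma^{N_T}$.

Policy-gradient LCER (Voloshin et al., 2023, Algorithm 3) rereads each episode from every initial automaton state and with every placement of jumps. The learner is then trained on the rewards-to-go of these trajectories.

## 3 Problem Formulation

Fix a *default policy* $\beta(\cdot\mid s)$ that ignores the automaton, such as a uniform or Gaussian policy. Let $P_\beta$ be the kernel it induces on $S$.

**Definition 3.1 (Sparsity).** Run $\beta$ for $h$ steps from $s$. Let $v_h(s,b)$ be the probability that, for some choice of jumps, the automaton started in $b$ visits $Q^*$ at one of the times $0,\dots,h$. Put $p_h=v_h(z_0)$.

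These quantities are nondecreasing in $h$, with limits $v_\infty$ and $p_\infty$. The environment is *clocked* if its state records the time and the process halts at time $T$. In that case $v_h$ is the same for all $h\ge T$, and we write $v$ and $p$. In the lock, with or without a clock, $p_h=2^{-k}$ for all $h\ge k$.

**Definition 3.2 (Replayed segment).** Take a recorded episode, times $t<u$, any $b\in Q$ and any choice of jumps. If the labels of $s_{t+1},\dots,s_u$ then drive the automaton from $b$ to $b'$, we have a *segment* $(s_t,b)\leadsto(s_u,b')$.

This allows more than LCER does, since the automaton may be reset at any time.

**Generalization between states.** Let $\approx$ be a reflexive, symmetric relation on $S$. It expresses that an update at $(\tilde s,b)$ may change the policy at $(s,b)$ when $\tilde s\approx s$. We assume that, for some $\kappa\ge1$,
$$P_\beta(\cdot\mid\tilde s)\le\kappa\,P_\beta(\cdot\mid s)\qquad\text{whenever }\tilde s\approx s. \tag{1}$$
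For tabular policies, $\approx$ is equality and $\kappa=1$. In the unclocked lock, $\kappa=1$ even if all states are related.

Given a set of recorded episodes, define $\Lambda_0=S\times Q^*$ and
$$\Lambda_j=\Lambda_{j-1}\cup\{(s,b):(\tilde s,b)\leadsto z'\text{ for some }\tilde s\approx s\text{ and }z'\in\Lambda_{j-1}\}.$$
These sets can only grow as episodes are added.

**Definition 3.3 (Depth).** A learner has *depth $r$* if, whenever its current state $(s,b)$ lies outside the set $\Lambda_r$ of its earlier episodes, its action has law $\beta(\cdot\mid s)$ conditionally on the past and on its jump. Its jumps, and its behaviour inside $\Lambda_r$, are unrestricted.

**Examples.** Suppose a tabular policy is initialized at $\beta$ and trained on Monte Carlo rewards-to-go from LCER. Outside $\Lambda_1$ all rewards-to-go vanish, so the learner has depth $1$. This remains true with importance weights, clipping, adaptive step sizes, and a tabular Monte Carlo baseline initialized at zero. It also holds if the action rule is consulted after the jump: if the post-jump state is in $\Lambda_1$, then so is the pre-jump state.

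The same reasoning applies to a network with one output head per automaton state, when the heads start at zero and a zero head outputs $\beta$. Here $\approx$ relates all states, and (1) must hold for that relation.

A tabular learner has depth $r$ if it performs $r$ synchronous rounds of multi-step backups from the zero table and plays $\beta$ where all its values are zero. Q-learning with unlimited updates has no fixed depth.

## 4 Lower Bound: Meeting in the Middle

Along a successful path, the chance that the default policy will succeed rises from $p$ to $1$. If the path has $r+1$ pieces, one of them multiplies that chance by at least $p^{-1/(r+1)}$. We show that such pieces are rare.

### 4.1 Analysis of Depth-$r$ Learners

**Lemma 4.1.** *Fix $(s,b)\in Z$, $h\ge0$ and $K>0$, and run $\beta$ for $T$ steps from $s$. With probability at least $1-1/K$, every state $z'$ reached from $(s,b)$ along this run, at any time $0,\dots,T$ and with any jumps, satisfies*
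$$v_h(z')\le K\,v_{h+T}(s,b).$$

*Proof.* Extend the run to $h+T$ steps, and let $E$ be the event that defines $v_{h+T}(s,b)$. Let $M_u$ be the conditional probability of $E$ given the first $u$ steps. This is a nonnegative martingale with $M_0=v_{h+T}(s,b)$.

If some choice of jumps reaches $z'$ at time $u\le T$, the Markov property gives
$$M_u\ge v_{h+T-u}(z')\ge v_h(z').$$
Doob's maximal inequality gives $\mathbb P[\max_uM_u>KM_0]\le1/K$. This also holds when $M_0=0$, because $M$ then vanishes almost surely. ∎

**Theorem 4.2 (Instance-wise lower bound).** *For every environment satisfying (1), every automaton and every learner of depth $r\ge0$,*
$$\mathbb P[\text{one of the first }n\text{ episodes is rewarded}]\le n\,(rTq+1)\,\big(\kappa^r\,p_{(r+1)T}\big)^{1/(r+1)}.$$

*Proof.* Write $f_j=v_{jT}$ and $\bar p=p_{(r+1)T}$. We may assume $\kappa^r\bar p<1$. Fix any $K\ge1$ with $\kappa^rK^{r+1}\bar p<1$.

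We first note that
$$f_j(\tilde s,b)\le\kappa f_j(s,b)\qquad\text{whenever }\tilde s\approx s. \tag{2}$$
If $b\in Q^*$ or $j=0$, then $f_j(s,b)$ does not depend on $s$. Otherwise it is the integral against $P_\beta(\cdot\mid s)$ of a nonnegative function that does not depend on $s$, so (1) applies.

Generate $n$ independent episodes of $\beta$, and call them *typical* if both of the following hold.

- (i) Every segment $z\leadsto z'$ satisfies $f_{j-1}(z')\le Kf_j(z)$ for $j=1,\dots,r$.
- (ii) Every state $z$ reached from $z_0$ along a prefix of an episode, with any jumps, satisfies $f_r(z)\le K\bar p$.

For (i), apply Lemma 4.1 to each episode, start time, automaton state and $j$, conditionally on the environment state at that start time. For (ii), apply it once per episode with $h=rT$. By a union bound, the episodes are typical with probability at least $1-n(rTq+1)/K$.

For typical episodes, we claim that
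$$z\in\Lambda_j\quad\Longrightarrow\quad f_j(z)\ge(\kappa K)^{-j}\qquad(0\le j\le r). \tag{3}$$
This is clear for $j=0$. For $z\in\Lambda_{j-1}$ it follows by induction from $f_j\ge f_{j-1}$ and $\kappa K\ge1$. Any other $z=(s,b)\in\Lambda_j$ has a segment $(\tilde s,b)\leadsto z'\in\Lambda_{j-1}$ with $\tilde s\approx s$. Then (2) and (i) give $f_j(z)\ge f_{j-1}(z')/(\kappa K)$, which proves (3).

Since $K\bar p<(\kappa K)^{-r}$, properties (ii) and (3) show that no prefix of a typical episode leads from $z_0$ into $\Lambda_r$.

Now run the learner on the actions and transitions of these episodes until it first enters its own current set $\Lambda_r$, and on fresh randomness afterwards. By Definition 3.3, this produces the correct law. Up to that first entry, the learner's set is contained in the set $\Lambda_r$ of all $n$ episodes. If the episodes are typical, the entry therefore never happens. Since $\Lambda_0\subseteq\Lambda_r$, the learner is then never rewarded. Letting $K$ increase to $(\kappa^r\bar p)^{-1/(r+1)}$ completes the proof. ∎

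**Corollary 4.3.** *In a clocked environment with $p>0$, a tabular learner of depth $r$ that is rewarded with probability at least $1/2$ uses*
$$n\ge\frac{p^{-1/(r+1)}}{2(rTq+1)}$$
*episodes. For Monte Carlo policy gradient with LCER, this reads $n\ge p^{-1/2}/(2Tq+2)$.*

### 4.2 Analysis of Bootstrapped Critics

A temporal-difference critic passes rewards through arbitrarily many segments, so Theorem 4.2 does not cover it. If it is trained on replayed trajectories without correction, however, it evaluates the recorded behaviour, and its signal stays weak.

Let $S$ and $A$ be finite and let $J=0$. An *uncorrected actor–critic* starts with the table $V=0$ and the policy $\pi=\beta$. After each episode it forms the $q$ LCER trajectories. For each trajectory and each time $t<T$, it computes a target $G$. This target is a convex combination, with weights fixed in advance, of
$$G^{(m)}=1-\gamma^{N}+\gamma^{N}V(z_{t+m}),\qquad1\le m\le T-t,$$
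where $N$ counts the accepting states among $b_{t+1},\dots,b_{t+m}$. It then updates every $z$ so that
$$V'(z)=V(z)+\alpha\sum\big(G-V(z)\big),\qquad\|\pi'(\cdot\mid z)-\pi(\cdot\mid z)\|_{\rm TV}\le\eta\sum|G-V(z)|.$$
The sums run over the replayed visits to $z$, and $0\le\alpha\le1/(Tq)$. An example is a softmax gradient step with generalized advantage estimation (Schulman et al., 2016).

**Theorem 4.4.** *An uncorrected actor–critic is rewarded within $n$ episodes with probability at most $(n+\eta qT^2n^2)\,p_\infty$.*

*Proof.* Apply the updates to independent episodes of $\beta$, and let $V_i,\pi_i$ be the result after $i$ episodes. Each critic update is a convex combination, so $0\le V_i\le1$. Let $d(z)\le Tq$ be the expected number of replayed visits to $z$ per episode.

We show by induction that $\mathbb EV_i\le v_\infty$. We have
$$G^{(m)}\le\mathbf 1_{\{N\ge1\}}+\mathbf 1_{\{N=0\}}V_i(z_{t+m}).$$
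The next episode is independent of $V_i$, so in expectation we may bound $V_i$ by $v_\infty$. Given $z_t=z$, the resulting expression has mean equal to the probability of a later accepting visit under $\beta$, which is at most $v_\infty(z)$. Thus $\mathbb E\sum G\le d(z)v_\infty(z)$, and
$$\mathbb EV_{i+1}(z)\le(1-\alpha d(z))\,\mathbb EV_i(z)+\alpha d(z)\,v_\infty(z)\le v_\infty(z).$$
Since $|G-V_i(z)|\le G+V_i(z)$, it follows that
$$\mathbb E\|\pi_i(\cdot\mid z)-\beta(\cdot\mid s)\|_{\rm TV}\le2\eta\,i\,Tq\,v_\infty(z),\qquad z=(s,b).$$

Now couple the real learner to these episodes, using a maximal coupling of the actions at each step. Until the first disagreement, its policy in episode $i+1$ is $\pi_i$, which is independent of the $(i+1)$-st default episode. The probability that the first disagreement occurs at time $t$ of that episode, before any reward, is therefore at most
$$2\eta\,i\,Tq\;\mathbb E_\beta\big[\mathbf 1_{\{N_t=0\}}v_\infty(z_t)\big]\le2\eta\,i\,Tq\,p_\infty .$$
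Summing over $t<T$ and $i<n$ gives at most $\eta qT^2n^2p_\infty$. A reward with no earlier disagreement requires a rewarded default episode, which has probability at most $np_\infty$. ∎

### 4.3 Interpretation

**The bad news.** Corollary 4.3 holds on each instance, however easy the environment is to explore. Relabelling at more times, inserting more jumps and reweighting the trajectories all leave the depth at $1$. On the lock, a polynomial number of episodes requires depth $\Omega(k/\log k)$.

**The good news.** A reward-driven learner without replay plays $\beta$ until its first reward, so it waits at least $1/p$ episodes on average. The bound leaves room for a quadratic gain at depth $1$. We show next that this gain is available when the environment itself is easy to explore.

## 5 Replay That Attains the Bound

In this section the environment is finite and clocked, $\approx$ is equality, and $r\ge1$. We assume that $\beta(a\mid s)\ge\mu>0$ for all $s,a$, and that a default episode visits each $s\in S$ with probability at least $c>0$. Neither assumption involves the automaton.

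### 5.1 Deterministic Environments

**Algorithm 1 (Segment following).** In each episode:

1. Choose uniformly among the $TJ+1$ jump plans, namely no jump, or one index at one step.
2. Follow $\beta$ and this plan until the state enters $\Lambda_r$.
3. Repeat the actions and jumps of a chain of at most $r$ segments leading to $\Lambda_0$. Then follow $\beta$.

Every state on the chain lies in $\Lambda_r$, so the algorithm has depth $r$. It runs in polynomial time per episode in the size of the instance and the stored data, and needs neither $p$ nor $c$. Its analysis rests on a converse to Lemma 4.1.

**Lemma 5.1.** *Let the environment be deterministic. Let $z=(s,b)\notin\Lambda_0$ have $v(z)>0$, and let $B\ge1$. With probability at least $\mu/(qB)$, a run of $\beta$ from $s$ contains a segment $z\leadsto z'$ with $z'\in\Lambda_0$ or $v(z')>Bv(z)$.*

*Proof.* Let $M_u$ be the conditional probability, after $u$ steps, of the event defining $v(z)$. Since the environment is deterministic, $M_u$ is the $\beta$-average of the values of $M_{u+1}$ after the various actions. Hence $M_{u+1}\le M_u/\mu$.

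Let $\tau$ be the first time at which $M_u>qBM_0$, or some choice of jumps has reached $Q^*$, or the clock expires. The hypotheses give $\tau\ge1$, so $M_\tau\le qBM_0/\mu$. As $\mathbb EM_\tau=M_0$, we obtain $\mathbb P[M_\tau>0]\ge\mu/(qB)$.

Suppose $M_\tau>0$. If $Q^*$ has been reached, we are done. Otherwise the clock has not expired, so $M_\tau>qBv(z)$. By a union bound, $M_\tau\le\sum v(z')$, where the sum runs over the at most $q$ states reachable at time $\tau$. One of them has $v(z')>Bv(z)$. ∎

**Theorem 5.2 (Instance-wise upper bound).** *Under the assumptions of this section, let the environment be deterministic with $p>0$, and put $B=p^{-1/(r+1)}$. With probability at least $1-\delta$, Algorithm 1 is rewarded within*
$$\Big\lceil\frac{qB}{c\mu}\ln\frac{2|Z|}{\delta}\Big\rceil+\Big\lceil\frac{(TJ+1)\,qB}{\mu}\ln\frac2\delta\Big\rceil$$
*episodes.*

*Proof.* By determinism and the clock, an episode that enters $\Lambda_r$ is rewarded. Until then, the algorithm can be coupled to independent default episodes with independent jump plans. Split these episodes into two batches of the displayed sizes.

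Fix $z\notin\Lambda_0$ with $v(z)>0$. Each episode supplies the segment of Lemma 5.1 for $z$ with probability at least $c\mu/(qB)$. With probability at least $1-\delta/2$, the first batch supplies one for every such $z$. On this event,
$$v(z)>B^{-j}\quad\Longrightarrow\quad z\in\Lambda_j .$$
This is vacuous for $j=0$. For larger $j$ and $z\notin\Lambda_0$, the supplied segment ends in $\Lambda_{j-1}$ by induction.

Since $Bv(z_0)=B^{-r}$, Lemma 5.1 shows that each later episode has, with probability at least $\mu/(qB)$, a prefix leading from $z_0$ into $\Lambda_r$ under some jump plan. That plan is chosen with probability at least $1/(TJ+1)$. The whole second batch therefore fails with probability at most $\delta/2$. ∎

Together with Corollary 4.3, this shows that the best depth-$r$ learner needs $p^{-1/(r+1)}$ episodes on each such instance, up to factors polynomial in $r,T,q,J,1/c,1/\mu$ and $\log|S|$.

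### 5.2 Stochastic Environments

In a stochastic environment a lucky segment cannot simply be repeated. We therefore use importance weights, and we aim at a near-optimal return rather than a first reward.

Call a pair $x=(e,a)$ a *move*, and let $\mathcal X$ be the set of moves. Extend $\beta$ to moves by drawing the jump index independently from a fixed positive distribution. In this subsection, $\mu$ is a lower bound on $\beta(x\mid s)$. For a policy $\pi:Z\to\Delta(\mathcal X)$, put
$$W(\pi)=\mathbb E_\pi[1-\gamma^{N_T}],\qquad w_t=\prod_{i<t}\frac{\pi(x_i\mid z_i)}{\beta(x_i\mid s_i)}.$$
For $C\ge1$, let $\Pi_C$ consist of the policies with $w_t\le C$ on every possible episode prefix. If $J=0$ and $\beta$ is uniform, then $\Pi_{|A|^T}$ contains all policies.

**Theorem 5.3.** *Under the assumptions of this section, let $C\ge1$, $c$ and $\varepsilon,\delta\in(0,1)$ be given. There is a learner of depth $r$ that uses*
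$$O\!\left(C^{1/(r+1)}\cdot\frac{r^2\,(T+r/c)}{\mu\,\varepsilon^2}\cdot\Big(|Z||\mathcal X|\ln\frac{2T|\mathcal X|}{\varepsilon}+\ln\frac{2r}{\delta}\Big)\right)$$
*episodes and, with probability at least $1-\delta$, outputs a history-dependent controller with expected return at least $\sup_{\pi\in\Pi_C}W(\pi)-\varepsilon$. This controller also follows $\beta$ outside $\Lambda_r$. For $r=1$, the learner uses only weighted Monte Carlo returns.*

The idea is to cut trajectories whenever their likelihood ratio has grown by a factor $B=(2C)^{1/(r+1)}$.

**A finite policy class.** Let $g=\lceil2T|\mathcal X|^2/\varepsilon\rceil$. Let $\Pi^g$ contain the policies in which each row $\pi(\cdot\mid z)$ either equals the default or has entries that are multiples of $1/g$. Then $\ln|\Pi^g|\le|Z||\mathcal X|\ln(g+2)$.

**Options.** The *option* of $\pi$ from $z$ follows $\pi$ until the first time $\tau$ at which $w_\tau>B$ or the clock expires. Here times, $w_t$ and $N_t$ are counted from $z$. Thus $w_t\le B/\mu$ for $t\le\tau$. For $U:Z\to[0,1]$, define
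$$H_\pi U(z)=\mathbb E_\pi\big[1-\gamma^{N_\tau}+\gamma^{N_\tau}U(z_\tau)\big].$$
This function takes values in $[0,1]$. Moreover, for $\xi\ge0$,
$$U\ge U'-\xi\quad\Longrightarrow\quad H_\pi U\ge H_\pi U'-\xi. \tag{4}$$

**Estimates.** Take a default episode that visits $s$, and replay its remaining moves from $z=(s,b)$. Put $\rho_0=0$ and $\rho_t=\gamma^{N_{t-1}}-\gamma^{N_t}$, and let
$$Y=\sum_{t\ge0}w_t\Big(\mathbf 1_{\{t\le\tau\}}\,\rho_t+\mathbf 1_{\{t=\tau\}}\,\gamma^{N_t}U(z_t)\Big). \tag{5}$$
The $t$-th bracket depends only on the first $t$ steps, whose likelihood ratio is $w_t$. Hence $\mathbb EY=H_\pi U(z)$. Also $0\le Y\le B/\mu$.

**Algorithm 2 (Weighted segment replay).** Put
$$\xi=\frac{\varepsilon}{4(r+1)},\qquad\ell=\ln\frac{6r|Z||\Pi^g|}{\delta},\qquad m=\Big\lceil\frac{3B\ell}{\mu\xi^2}\Big\rceil.$$
Let $U_0=0$ and $\sigma_0=\beta$. Break all ties in favour of the fewest non-default rows.

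1. *Backward rounds.* For $j=1,\dots,r$, collect $\lceil2m/c\rceil$ fresh default episodes. For each $z=(s,b)$:
   - Choose $\pi_{j,z}\in\Pi^g$ maximizing the average of (5), with $U=U_{j-1}$, over the first $m$ episodes that visit $s$.
   - Let $U_j(z)$ be this maximum, capped at $1$. If there are fewer than $m$ visits, set $\pi_{j,z}=\beta$ and $U_j(z)=0$.
   - Let $\sigma_j$, started at $z$, run the option of $\pi_{j,z}$ and then $\sigma_{j-1}$.
2. *Forward round.* Collect $(T+1)m$ episodes. In each, draw $t$ uniformly from $\{0,\dots,T\}$, follow $\beta$ for $t$ steps, and then run $\sigma_r$. Let $R$ be the return counted from time $t$. Choose $\hat\pi\in\Pi^g$ maximizing the average of
$$Y'=(T+1)\,w_t\big(\mathbf 1_{\{t\le\tau\}}\,\rho_t+\mathbf 1_{\{t=\tau\}}\,\gamma^{N_t}R\big),$$
where the option starts at $z_0$.
3. Output the option of $\hat\pi$ followed by $\sigma_r$.

*Proof of Theorem 5.3.* The number of episodes is $r\lceil2m/c\rceil+(T+1)m$, which has the stated order.

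*Concentration.* Let $W_j(z)$ be the expected return of $\sigma_j$ from $z$. Averaging over $t$ gives $\mathbb EY'=H_\pi W_r(z_0)$, and $0\le Y'\le(T+1)B/\mu$.

A variable in $[0,M]$ with mean at most $1$ has variance at most $M$. By Bernstein's inequality, an average of $m'$ independent copies misses the mean by more than $\xi\le1$ with probability at most $2e^{-m'\xi^2/(3M)}$. Conditionally on earlier rounds, each average in the algorithm therefore fails with probability at most $2e^{-\ell}$. For the backward rounds we use that, given which episodes visit $s$, their continuations are independent default runs.

By the Chernoff bound, a given $s$ has fewer than $m$ visits in a given round with probability at most $e^{-m/4}\le e^{-\ell}$. A union bound shows that, with probability at least $1-\delta$, all averages are available and accurate to within $\xi$. We work on this event.

*Rounding.* Fix $\pi\in\Pi_C$. In each row, round down to multiples of $1/g$ all entries except a largest one, and give the remainder to that entry. It is at least $1/|\mathcal X|$ and increases by at most $|\mathcal X|/g$. The resulting $\pi'\in\Pi^g$ thus satisfies $\pi'\le(1+\varepsilon/(2T))\,\pi$, and its rows are within $\varepsilon/(2T)$ of those of $\pi$ in total variation. Hence $\pi'\in\Pi_{2C}$ and $W(\pi')\ge W(\pi)-\varepsilon/2$.

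Starting from $z_0$, any $r+1$ consecutive options of $\pi'$ exhaust the clock, since otherwise the likelihood ratio would exceed $B^{r+1}=2C$. Therefore
$$W(\pi')=(H_{\pi'}^{\,r+1}0)(z_0). \tag{6}$$

*Return.* Accuracy gives, for all $j$ and $z$,
$$H_{\pi'}U_{j-1}(z)-\xi\le U_j(z)\le H_{\pi_{j,z}}U_{j-1}(z)+\xi.$$
We also have $W_j(z)=H_{\pi_{j,z}}W_{j-1}(z)$ and $W_0\ge U_0$. By induction and (4),
$$U_j\ge H_{\pi'}^{\,j}0-j\xi,\qquad W_j\ge U_j-j\xi.$$
Using (4) and (6), the output has expected return
$$H_{\hat\pi}W_r(z_0)\ge H_{\pi'}W_r(z_0)-2\xi\ge W(\pi')-2(r+1)\xi\ge W(\pi)-\varepsilon.$$

*Depth.* This part holds for all data. We show by induction that $U_j=0$ outside $\Lambda_j$, and that every $\pi_{j,z}$ equals $\beta$ outside $\Lambda_j$.

Suppose the $t$-th summand of (5) is positive in round $j$. Then $z_t$ is accepting or $U_{j-1}(z_t)>0$, so $z_t\in\Lambda_{j-1}$. All earlier states of that replay then lie in $\Lambda_j$. This proves the claim about $U_j$.

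The same summand depends on the policy only through the rows at those earlier states. Resetting all rows outside $\Lambda_j$ to $\beta$ therefore preserves every positive summand and leaves the others nonnegative. The tie-breaking rule now gives the claim about $\pi_{j,z}$.

In the forward round, $Y'>0$ implies an accepting visit at time $t$ or later. The same argument shows that $\hat\pi=\beta$ outside $\Lambda_1$. ∎

**Remark 5.4.** The exponent of $C$ cannot be lowered for learners whose output also has depth $r$. In the clocked lock, take $C=2^k$, $c=\mu=\gamma=\delta=1/2$ and $\varepsilon=1/4$. An output with the guarantee of Theorem 5.3 is rewarded in episode $n+1$ with probability at least $1/4$. Theorem 4.2 then gives $n+1\ge C^{1/(r+1)}/(4(rTq+1))$.

## 6 Comparisons

We now examine the published method. We use REINFORCE (Williams, 1992) with the tabular policy $\pi(1\mid z)=1/(1+e^{-\theta_z})$, initialized at $\theta=0$. After each episode it adds $\eta\sum R_t\nabla\log\pi(a_t\mid z_t)$ to $\theta$. The sum runs over all steps of the trajectories produced from that episode, and $R_t$ is the unnormalized reward-to-go under eventual discounting.

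**Does LCER attain the square root?** On the lock it does.

**Proposition 6.1.** *Let $k\ge3$, $\eta>0$, $0<\varepsilon\le1/2$, $h=\lceil k/2\rceil$ and $m=\lceil2k/(\eta\varepsilon)\rceil$. On the lock, the expected number of episodes until the policy satisfies $\varphi_k$ with probability at least $1-\varepsilon$ is bounded as follows.*

| Training data | Expected episodes |
|---|---|
| Real episodes only | at least $2^k$ |
| Policy-gradient LCER | between $2^h$ and $3m\,2^h$ |
| Real episodes, each started in a uniformly random automaton state | at most $4k(k+2)\,m$ |

*Proof.* Call $(y,j)$, for $j<k$, *row $j$*. A visit to this row has positive reward-to-go only if it takes action $1$, and then $R_t\ge1$. So its parameter never decreases.

An episode that updates the row adds at least $\eta/(1+e^\theta)$ to its parameter $\theta\ge0$, and hence at least $\eta/2$ to $e^\theta$. After $m$ updates, the row errs with probability at most $\varepsilon/k$, and we call it *trained*. It suffices to train all $k$ rows.

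Without replay, nothing changes before the first reward, which takes $2^k$ episodes on average.

With LCER, an episode whose actions begin with exactly $i$ ones updates rows $k-i,\dots,k-1$ and no other rows. Until some episode begins with $h$ ones, rows $0,\dots,h-1$ stay uniform, because $k-h+1\ge h$. During this period the satisfaction probability is at most $1/4$. The period lasts $2^h$ episodes on average, which proves the lower bound.

Every episode begins with $h$ ones with probability at least $2^{-h}$. The last $h$ rows are therefore trained within $m2^h$ episodes on average. Each later episode succeeds with probability at least $2^{-(k-h)}(1-\varepsilon)\ge2^{-h-1}$, and a success updates all rows. A further $2m2^h$ episodes suffice on average.

With random starts, suppose all rows above $j$ are trained. An episode starts in row $j$ and succeeds with probability at least $1/(4(k+2))$. Row $j$ is thus trained after at most $4(k+2)m$ more episodes on average. Summing over the rows completes the proof. ∎

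The Q-learning version of LCER is also fast here. One transition from $y$ under action $1$ yields the correct transition for every row, and $k$ sweeps of backups then give an optimal greedy policy. The two versions of LCER are therefore exponentially far apart on this task.

**Does LCER always attain it?** No. Modify the clocked lock so that $T=k+1$ and the first step always leads to $\bar y$. Use the automaton for $F\varphi_k$, which returns to state $0$ instead of entering $\bot$. Then $p=2^{-k}$ and $c=\mu=1/2$.

Every LCER trajectory with a non-accepting start merges with the real trajectory after one step. A trajectory with an accepting start updates only parameters of the accepting state. REINFORCE with LCER therefore waits $2^k$ episodes on average for its first reward. By Theorem 5.2, Algorithm 1 with $r=1$ is rewarded within $O(2^{k/2}k\log k)$ episodes with probability at least $1/2$. The difference comes from resetting the automaton at every time instead of only at the start.

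## 7 Related Work

**Counterfactual data.** Relabelling experience for other goals goes back to Kaelbling (1993) and Andrychowicz et al. (2017). Toro Icarte et al. (2022) relabel transitions over the states of a reward machine. Voloshin et al. (2023) and Shao and Kwiatkowska (2023) do so for full LTL, and the former introduce the trajectory version studied here. Bagatella et al. (2025) observe that counterfactual data do not directly guide the agent, and propose intrinsic rewards. Our bounds quantify such a limitation for learners of fixed depth. Random automaton starts are due to Wang et al. (2020), who combine them with reward shaping. Proposition 6.1 uses the starts alone.

**Undirected exploration.** Exponential lower bounds on lock-like problems are classical (Whitehead, 1991; Koenig and Simmons, 1993). Dann et al. (2022) and Laidlaw et al. (2023) give instance-dependent guarantees for random exploration, without automaton relabelling. The advantage of joining trajectories by temporal-difference updates is studied by Cheikhi and Russo (2023) and Ghugare et al. (2024). We know of no earlier tight trade-off between the number of joined segments and the time to a first reward.

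**Sources of the techniques.** Square-root gains from working at both ends appear in bidirectional search (Pohl, 1971), in meet-in-the-middle attacks (Diffie and Hellman, 1977), and in estimating small probabilities in known Markov chains (Banerjee and Lofgren, 2015). Dividing a rare event into equally rare stages is the idea of multilevel splitting (Glasserman et al., 1999). Definition 3.3 is modelled on zero-respecting algorithms in optimization (Carmon et al., 2020). Algorithm 2 uses options (Sutton et al., 1999) and per-decision importance sampling (Precup et al., 2000). Policy search by reweighting uniformly random trajectories costs order $|A|^T$ episodes (Kearns et al., 1999). Under coverage of the environment, Theorem 5.3 reduces this to $|A|^{T/2}$ for automata without jumps, still using only Monte Carlo returns.

## 8 Discussion

For reward-driven tabular learners in well-covered, clocked, deterministic environments, each additional replayed segment has an exact value: the exponent of $1/p$ falls from $1$ to $1/2$, then to $1/3$, and so on. Monte Carlo trajectory replay can take only the first of these steps.

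The lower bounds concern specified classes of learners and are not information-theoretic. They do not cover optimism, reward shaping, automaton restarts, output parameters shared between automaton states, or advantages centred across states. Theorem 4.4 also excludes actors that rescale arbitrarily small advantages. Without a clock, Theorem 4.2 involves $p_{(r+1)T}$, which can be much larger than $p_T$.

Our upper bounds concern finite environments and a finite horizon, and Algorithm 2 searches an exponentially large policy class. We leave open whether an efficient gradient method attains its guarantee.

## References

- Andrychowicz, M., et al. Hindsight experience replay. NeurIPS, 2017.
- Bagatella, M., Krause, A., and Martius, G. Directed exploration in reinforcement learning from linear temporal logic. TMLR, 2025.
- Banerjee, S., and Lofgren, P. Fast bidirectional probability estimation in Markov models. NeurIPS, 2015.
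- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- Cheikhi, D., and Russo, D. On the statistical benefits of temporal difference learning. ICML, 2023.
- Dann, C., Mansour, Y., Mohri, M., Sekhari, A., and Sridharan, K. Guarantees for epsilon-greedy reinforcement learning with function approximation. ICML, 2022.
- Diffie, W., and Hellman, M. Exhaustive cryptanalysis of the NBS Data Encryption Standard. Computer, 1977.
- Ghugare, R., Geist, M., Berseth, G., and Eysenbach, B. Closing the gap between TD learning and supervised learning: a generalisation point of view. ICLR, 2024.
- Glasserman, P., Heidelberger, P., Shahabuddin, P., and Zajic, T. Multilevel splitting for estimating rare event probabilities. Operations Research, 1999.
- Kaelbling, L. Learning to achieve goals. IJCAI, 1993.
- Kearns, M., Mansour, Y., and Ng, A. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
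- Koenig, S., and Simmons, R. Complexity analysis of real-time reinforcement learning. AAAI, 1993.
- Laidlaw, C., Russell, S., and Dragan, A. Bridging reinforcement learning theory and practice with the effective horizon. NeurIPS, 2023.
- Pohl, I. Bi-directional search. Machine Intelligence 6, 1971.
- Precup, D., Sutton, R., and Singh, S. Eligibility traces for off-policy policy evaluation. ICML, 2000.
- Schulman, J., Moritz, P., Levine, S., Jordan, M., and Abbeel, P. High-dimensional continuous control using generalized advantage estimation. ICLR, 2016.
- Shao, D., and Kwiatkowska, M. Sample efficient model-free reinforcement learning from LTL specifications with optimality guarantees. IJCAI, 2023.
- Sickert, S., Esparza, J., Jaax, S., and Křetínský, J. Limit-deterministic Büchi automata for linear temporal logic. CAV, 2016.
- Sutton, R., Precup, D., and Singh, S. Between MDPs and semi-MDPs. Artificial Intelligence, 1999.
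- Toro Icarte, R., Klassen, T., Valenzano, R., and McIlraith, S. Reward machines: exploiting reward function structure in reinforcement learning. JAIR, 2022.
- Voloshin, C., Verma, A., and Yue, Y. Eventual discounting temporal logic counterfactual experience replay. ICML, 2023. arXiv:2303.02135.
- Wang, C., Li, Y., Smith, S. L., and Liu, J. Continuous motion planning with temporal logic specifications using deep neural networks. arXiv:2004.02610, 2020.
- Whitehead, S. A complexity analysis of cooperative mechanisms in reinforcement learning. AAAI, 1991.
- Williams, R. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.
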